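# Optimal Histogram Type Estimators with a Bounded Number of Updates per Observation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A generalized histogram is the least squares combination of a fixed finite family of kernels. When at most $m$ kernels are nonzero at any point, each observation updates at most $m$ counters. We determine the best maximal mean integrated square error over all such families, for densities on $[0,1]^d$ with Hölder smoothness $1<\beta\le2$. Its exact order is $n^{-2\rho/(2\rho+d)}$, with $\rho$ explicit. For $\beta=2$ and $m\le d$,

$$\rho=2\left\{1-\binom dm\Big/\binom{2d}m\right\}\ \ge\ 2-2^{1-m}.$$

For every $\beta>1$, these estimators can attain the minimax rate if and only if $m$ is at least the dimension of the space of polynomials of degree less than $\beta$. Nevertheless, a number of updates independent of $d$ brings the exponent arbitrarily close to the minimax one. For $d=1$ and $\beta>m$, the exponent given by B-splines can be improved if and only if $m\ge3$. Multiplicative constants depend on $\beta$, $d$ and $m$.

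**Key-words:** Approximation order, binning, frequency polygon, nonparametric density estimation, sparse bases, splines.

**JEL Classification:** C13, C14.

## 1 Introduction

Suppose that $X_1,\ldots,X_n$ are independent observations from a density $f$ on $I=[0,1]^d$. The histogram and the frequency polygon both have the form

$$\hat f_w(x)=\sum_{i=1}^N w_i\varphi_i(x),\tag{1}$$

where the *kernels* $\varphi_i$ are fixed in advance. They are simple because few kernels are nonzero at any given point. We call the largest such number the *overlap* of the family. It is the number of counters that a new observation changes, and also the number of weights that must be read to evaluate (1).

For $d=1$, Delicado and del Río (1999) took as kernels the translates of a B-spline of order $m$, which have overlap $m$. They chose the weights by minimizing an empirical integrated square error. For sufficiently smooth $f$, their *optimal generalized histogram* has mean integrated square error (MISE) of order $n^{-2m/(2m+1)}$. Each additional update thus buys one order of accuracy.

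Their criterion applies to arbitrary kernels, so the kernels can be optimized as well as the weights. This raises the question studied here: how accurate can a generalized histogram with overlap $m$ be?

The question matters most in several dimensions. The multilinear frequency polygon has overlap $2^d$, and its simplicial version has overlap $d+1$ (see Scott, 1992, Chap. 4). Piecewise polynomials of degree $r$ have overlap $\binom{d+r}{d}$. These examples suggest that an estimator with $m$ much smaller than $d$ can hardly improve on the histogram.

That suggestion is wrong. For densities with a Lipschitz gradient, the histogram has approximation order 1 and the frequency polygon has order 2. We show that two updates give order at least $3/2$ in every dimension, and three give at least $7/4$. We find the exact best order for every $m$, every $d$ and every smoothness $1<\beta\le2$. The main work is the lower bound, which assumes nothing about the shape, regularity or supports of the kernels.

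Section 2 defines the estimators and discusses earlier work. Section 3 gives the optimal order for $1<\beta\le2$. Section 4 treats smoother densities and states the resulting MISE rates. Section 5 contains numerical values and conclusions. All proofs are in the Appendix.

## 2 A Family of Sparse Density Estimators

Let $\varphi_1,\ldots,\varphi_N\in L^2(I)$ span a space $V\neq\{0\}$. The *optimal generalized histogram* $\hat f_V$ is the function (1) whose weights minimize

$$\int_I\hat f_w^2(x)\,dx-\frac2n\sum_{l=1}^n\hat f_w(X_l).$$

It depends on the data only through the counters $\sum_l\varphi_i(X_l)$. Splitting each kernel into its positive and negative parts preserves the overlap and at most doubles $N$. Our results are therefore unchanged if the kernels are required to be densities.

Fix $\beta>1$. Let $r$ be the largest integer strictly less than $\beta$, and put

$$b=\beta-1,\qquad D=\binom{d+r}{d}.$$

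Let $\|f\|_\beta$ be the maximum of the uniform norms of the derivatives of $f$ of orders $0,\ldots,r$ and of the $(\beta-r)$-Hölder seminorms of those of order $r$. Let $\mathcal F_\beta$ be the set of densities on $I$ with $\|f\|_\beta\le2$. The letters $c,C$ denote positive constants depending only on $\beta,d,m$, and $\asymp$ means equality up to such constants.

We study

$$R_m(n)=\inf_V\sup_{f\in\mathcal F_\beta}\mathrm{MISE}(\hat f_V),\qquad E_m(N)=\inf_V\sup_{\|f\|_\beta\le1}\inf_{g\in V}\|f-g\|_2 .$$

Both infima over $V$ range over spans of finite families with overlap at most $m$. In the second, the family has at most $N$ members. If $E_m(N)\asymp N^{-\rho/d}$, we call $\rho$ the *order*.

**Proposition 1** *For every $\beta>1$ and $d,m\ge1$,*

$$R_m(n)\asymp\inf_{N\ge1}\{E_m(N)^2+N/n\}.$$

Earlier work on the best kernel concerns translates of one function. There the order is governed by the conditions of Strang and Fix (1973). On the line, Blu, Thévenaz and Unser (2001) describe the generators having maximal order for a given support length, and minimize their error constant. For spline projection estimators see also Giné and Nickl (2010). These results do not apply to arbitrary families, and the families found below have supports that may be scattered over many small pieces.

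Our constructions draw on ideas from other subjects.

- The construction in Section 3 develops the bipartite and multipartite tables of computer arithmetic (Das Sarma and Matula, 1995; de Dinechin and Tisserand, 2005), which store small corrections on coarse grids.
- Theorem 2(ii) uses the interpolation device of Toom (1963). Kedlaya and Umans (2011) give related tables for polynomial evaluation.
- The digit set used for Theorem 3 is a variant of the sums and differences examples discussed by Katz and Tao (1999).

The lower bound combines random sampling of memory cells (Katz and Trevisan, 2000; Panigrahy, Talwar and Wieder, 2010) with the notion of a spread family of sets (Alweiss *et al.*, 2021). What we add is an approximate rank version of this argument, applied at all scales together. We know of no earlier determination of the order of $E_m(N)$ for $2\le m\le d$.

## 3 Optimal Sparse Histograms

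Put $\theta_0=1$ and

$$\theta_m=\prod_{j=0}^{m-1}\frac{b(d-j)}{d+b(d-j)}\quad(1\le m\le d),\qquad\theta_m=0\quad(m>d).\tag{2}$$

Then $\theta_m\le(1-1/\beta)^m$, with equality in the limit $d\to\infty$. For $\beta=2$ and $m\le d$ we have $\theta_m=\binom dm/\binom{2d}m$.

**Theorem 1** *Let $1<\beta\le2$. For all $d,m\ge1$,*

$$E_m(N)\asymp N^{-\beta(1-\theta_m)/d}.$$

*The upper bound also holds for approximation in the uniform norm.*

For $m>d$, piecewise affine functions attain this order. We now describe optimal families for $m\le d$.

### 3.1 Optimal kernels for $m=1$ and $m=2$

For $m=1$ the order is $\beta(1-\theta_1)=1$, so the ordinary histogram is optimal.

Take $m=2$ and $\beta=2$. Round $x$ down to a point $x_1$ of a fine grid of mesh $h$, and to a point $z$ of a coarse grid of mesh $L\ge h$. Put $a=\|x-x_1\|_\infty$, and round the direction $(x-x_1)/a$ to a vector $v$, with precision $L$. Then

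$$f(x)=f(x_1)+a\,\nabla f(z)\cdot v+O(hL).$$

There are about $h^{-d}$ weights $f(x_1)$ and about $L^{-(2d-1)}$ weights $\nabla f(z)\cdot v$. Making both numbers equal to $N$ gives the error $N^{-1/d-1/(2d-1)}$. By Theorem 1, no family with overlap two has a better order.

### 3.2 Optimal kernels for an arbitrary $m$

For $0\le j\le m\le d$ define

$$L_j=N^{-(1-\theta_m/\theta_j)/d},\qquad h_j=L_0^\beta L_j^{-b}.$$

The $L_j$ increase to $L_m=1$. The $h_j$ decrease from $h_0=L_0$ to $h_m=L_0^\beta$. From (2),

$$(h_j/h_{j+1})^{d-j}=NL_j^d,\qquad0\le j<m.\tag{3}$$

In particular, $h_1=N^{-1/d}$.

Given $x$, let $x_1$ be $x$ rounded down to the grid of mesh $h_1$. For $j=1,\ldots,m-1$, proceed as follows.

1. Put $a_j=\|x-x_j\|_\infty$. The vector $(x-x_j)/a_j$ has a coordinate equal to 1. Keep that coordinate, and round the others down to multiples of $h_{j+1}/h_j$. Call the result $v_j$. If $a_j=0$, take $v_j=0$.
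2. Put $x_{j+1}=x_j+a_jv_j$.
3. Let $z_j$ be $x$ rounded down to the grid of mesh $L_j$.

The kernels are the indicators of the cells of mesh $h_1$, together with

$$\varphi_{j,z,v}(x)=a_j(x)\,\mathbf 1\{z_j(x)=z,\ v_j(x)=v\},\qquad1\le j<m.\tag{4}$$

They are nonnegative and have overlap at most $m$.

A shorter correction tolerates a gradient taken farther away. Fewer locations $z$ are then needed, which leaves room for more directions $v$, and this makes the next correction much shorter still. This feedback produces the exponential decay of $\theta_m$.

## 4 Higher Smoothness and Asymptotic Behaviour

For general $\beta$, the overlap needed to reach order $\beta$ is very different from the overlap needed to approach it.

**Theorem 2** *Let $\beta>1$.*

*(i) If $m\ge D$, then $E_m(N)\asymp N^{-\beta/d}$. If $m<D$, then*

$$E_m(N)\ge cN^{-\beta(1-\vartheta)/d},\qquad\vartheta=\left(\frac{\beta-r}{\beta-r+rd}\right)^m>0.$$

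*(ii) Put $m_0=r(\lceil2\beta\rceil-1)+1$, which does not depend on $d$. If $m\ge m_0$ and $\nu=\lfloor m/m_0\rfloor$, then*

$$E_m(N)\le CN^{-\beta(1-2^{-\nu})/d}.$$

*This bound is achieved by the indicators of the cells of at most $m$ partitions of $I$.*

*(iii) If $m=1$, or if $m\le d$ and $\beta<d+1$, then $E_m(N)\ge cN^{-\beta(1-\theta_m)/d}$.*

By (ii) and (iii), for fixed $\beta$ and small $\epsilon$, an overlap of order $\log(1/\epsilon)$ is necessary and sufficient to obtain order $\beta(1-\epsilon)$ in all dimensions.

For $d=1$ we have $D=\lceil\beta\rceil$. By (i), B-splines therefore have the smallest overlap that gives the full order $\beta$. Once $\beta>m$, however, they need not be the best choice for overlap $m$.

**Theorem 3** *Let $d=1$ and $\beta>m$.*

*(i) If $m=1$, then $E_1(N)\ge cN^{-1}$. If $m=2$, then $E_2(N)\ge c(N\log N)^{-2}$ for $N\ge2$.*

*(ii) If $m\ge3$, put $B=3\cdot2^{m-2}$ and $\bar\beta=\min(\beta,m+1)$. Then $E_m(N)\le CN^{-\rho}$, where*

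$$\rho=\frac{\bar\beta(m-1)\log B}{(m-1)\log B+(\bar\beta-m)\log(B/2)}>m.$$

For instance, $m=3$ and $\beta=4$ give $\rho=4\log36/\log108\approx3.06$.

Proposition 1 turns these bounds into rates of estimation. Recall that the minimax MISE over $\mathcal F_\beta$, among all estimators, has order $n^{-2\beta/(2\beta+d)}$ (see Hasminskii and Ibragimov, 1990).

**Corollary 1**

*(i) For $1<\beta\le2$, we have $R_m(n)\asymp n^{-2\rho/(2\rho+d)}$ with $\rho=\beta(1-\theta_m)$.*

*(ii) For $\beta>1$, $R_m(n)$ has the minimax order if and only if $m\ge D$. Otherwise it is larger by at least a positive power of $n$.*

*(iii) For $\beta>1$ and $m\ge m_0$, we have $R_m(n)\le Cn^{-2\rho/(2\rho+d)}$ with $\rho=\beta(1-2^{-\lfloor m/m_0\rfloor})$.*

*(iv) For $d=1$ and $\beta>m$, $R_m(n)$ is smaller than $n^{-2m/(2m+1)}$ by a positive power of $n$ if and only if $m\ge3$.*

## 5 Some numerical values and conclusions

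Table 1 evaluates Theorem 1 for $\beta=2$. The last row shows, for comparison, the usual kind of family with overlap $m$: functions that on each rectangular bin are affine in $m-1$ coordinates and constant in the others. With balanced bin widths, its order is $d/\{d-(m-1)/2\}$.

| | $m=1$ | $m=2$ | $m=3$ | $m=4$ | $m=5$ | $m=6$ |
|---|---|---|---|---|---|---|
| $d=2$ | 1 | 1.667 | 2 | 2 | 2 | 2 |
| $d=3$ | 1 | 1.600 | 1.900 | 2 | 2 | 2 |
| $d=10$ | 1 | 1.526 | 1.789 | 1.913 | 1.967 | 1.989 |
| $d\to\infty$ | 1 | 1.500 | 1.750 | 1.875 | 1.938 | 1.969 |
| Rectangular bins, $d=10$ | 1 | 1.053 | 1.111 | 1.176 | 1.250 | 1.333 |

Table 1: Best order $\rho$ for densities with a Lipschitz gradient.

Thus a few updates recover most of the advantage in order that the frequency polygon has over the histogram, whatever the dimension. Recovering all of it takes exactly $d+1$.

Some limits of these results should be kept in mind. The constants in our constructions can grow exponentially with $d$, and we make no claim about moderate sample sizes. The overlap does not count the work of locating the counters or solving for the weights. The lower bounds on $E_m(N)$ restrict every estimator of the form (1) with $N$ fixed kernels and overlap $m$, but those on $R_m(n)$ concern the unpenalized criterion of Section 2.

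Finally, we have not found the exact order for general $\beta>2$ and $m<D$. The proof of Theorem 3 suggests that it involves questions of additive combinatorics, even on the line.

## Appendix: Proofs

We first recall the multivariate Remez inequality (Brudnyi and Ganzburg, 1973). We write $|A|$ for the Lebesgue measure of a subset of $\mathbb R^d$ and for the cardinality of a set of indices.

**Lemma 1** *If $p\ne0$ is a polynomial of degree at most $r$, $q$ is a cube and $\tau>0$, then*

$$|\{x\in q:|p(x)|\le\tau\sup\nolimits_q|p|\}|\le C\tau^{1/r}|q|.$$

Since $E_m$ is nonincreasing and at most 1, upper bounds may be proved with $CN$ kernels in place of $N$. It is also enough to prove them along a sequence of values of $N$ tending to infinity with bounded consecutive ratios.

We also use the classical bound

$$E_m(N)\ge cN^{-\beta/d}.\tag{5}$$

To obtain it, take $k\asymp N$ disjoint translates of a bump of width $k^{-1/d}$ and height $ck^{-\beta/d}$, with $k\ge2N$. Their sum $f$ with random signs has $\|f\|_\beta\le1$. On average, a projection of rank $N$ retains at most the fraction $N/k$ of $\|f\|_2^2$.

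For $m\ge D$, piecewise Taylor polynomials attain (5) in the uniform norm. This settles the case $m\ge D$ of Theorems 1 and 2.

**Proposition 1:** Let $e_1,\ldots,e_k$ be an orthonormal basis of $V$, and let $P$ be the orthogonal projector onto $V$. The minimizer of the criterion is $\hat f_V=\sum_i\{n^{-1}\sum_le_i(X_l)\}e_i$. Hence

$$\mathrm{MISE}(\hat f_V)=\|f-Pf\|_2^2+\frac1n\sum_{i=1}^k\mathrm{Var}\,e_i(X_1).$$

The sum of variances is at most $2k$ on $\mathcal F_\beta$, which gives the upper bound.

For $f=1$ that sum is at least $k-1$. If $\|g\|_\beta\le1$, both $1$ and $1+(g-\int g)/2$ belong to $\mathcal F_\beta$, so

$$\|g-Pg\|_2\le5\sup_{f\in\mathcal F_\beta}\|f-Pf\|_2.$$

Moreover, $V$ is spanned by $k$ of its kernels. The maximal MISE is therefore at least $\max\{E_m(k)^2/25,(k-1)/n\}$. Since $E_m(1)>0$, the lower bound follows. □

**Theorem 1:** Let $m\le d$. We treat the two bounds separately.

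*Upper bound.* Use the construction of Section 3.2. By induction, $x_j\in I$, and $x-x_j$ is a nonnegative vector with $\|x-x_j\|_\infty\le h_j$ and at most $d-j+1$ nonzero coordinates.

Thus $v_j$ takes at most $C(h_j/h_{j+1})^{d-j}$ values, and $z_j$ takes at most $CL_j^{-d}$. By (3), there are at most $CN$ kernels.

The segment from $x_j$ to $x_{j+1}$ lies within $CL_j$ of $z_j$, because $h_j\le L_j$. So for $\|f\|_\beta\le1$,

$$\Big|f(x)-f(x_1)-\sum_{j=1}^{m-1}a_j\nabla f(z_j)\cdot v_j\Big|\le C\Big(h_m+\sum_{j=1}^{m-1}h_jL_j^b\Big)\le CL_0^\beta.$$

The approximant belongs to the span of the kernels, and $L_0^\beta=N^{-\beta(1-\theta_m)/d}$.

*Lower bound: notation.* The argument up to (10) is valid for every $\beta>1$ and every $m$, and will be reused for Theorem 2.

Take any family with overlap at most $m$. Adjoin $m$ null kernels, which changes $N$ by a bounded factor. We can then choose measurably a set $S(x)$ of exactly $m$ indices that contains every $i$ with $\varphi_i(x)\ne0$. Write $Pf=\sum_i\lambda_i(f)\varphi_i$ with linear functionals $\lambda_i$.

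Let $J\ge0$ be an integer such that

$$\|f-Pf\|_2\le2^{-\beta J}\|f\|_\beta\ \text{ for all }f,\qquad u:=\log_2N-dJ\ge0.\tag{6}$$

We will deduce that

$$dJ\le(1-\theta_m)\log_2N+C.\tag{7}$$

This is sufficient. Indeed, since $\theta_m>0$, for large $N$ the least $J$ violating (7) has $u\ge0$. It must then violate the first condition in (6), which is the desired bound. Small $N$ are covered by monotonicity.

The letter $q$ denotes a dyadic cube of side $2^{-J}$. For a set $T$ of indices, put

$$\mu_q(T)=|\{x\in q:T\subset S(x)\}|,\qquad\text{so that}\qquad\sum_T\mu_q(T)=2^m|q|.\tag{8}$$

For $0\le s\le J$, an *$s$-cube* is a dyadic cube of side $2^{s-J}$. Let $y\in[0,1]^d$ be the relative position of $x$ in its $s$-cube, and put $\pi_s(x)=(y^\alpha)_{|\alpha|\le r}\in\mathbb R^D$.

The next lemma says that indices which vary too much within a cube cannot help to reproduce polynomials on it.

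**Lemma 2** *There are constants $C_1,C_2\ge1$ with the following property. Assume (6), let $0\le s\le J$ and $0<\eta\le1/2$, and put*

$$\kappa=C_1\eta^{-2}2^{u+ds},\qquad\Delta=C_1\eta^{-r-2}2^{-\beta s}.$$

*Let $T(x)\subset S(x)$ be a measurable choice such that*

$$\mu_q(T(x)\cup U)\le\kappa^{-|U|}\mu_q(T(x))\quad\text{for all }q,\ x\in q,\ U\subset S(x)\setminus T(x).\tag{9}$$

*Then there are subspaces $W(q,T)\subset\mathbb R^D$, of dimension at most $|T|$, such that outside a subset of $I$ of measure at most $C_2\eta$,*

$$\mathrm{dist}\big(\pi_s(x),W(q,T(x))\big)\le\Delta\qquad(x\in q).$$

*Proof.* Put $L=2^{s-J}$, $k=L^{-d}$ and $\pi=\pi_s$. Note that $N/k=2^{u+ds}\ge1$.

*Step 1: test functions.* Take a smooth function $\chi$ supported in $(0,1)^d$ and equal to 1 on $[\eta,1-\eta]^d$, with derivatives up to order $r+1$ bounded by $C\eta^{-r-1}$. For each $s$-cube $Q$ and each $|\alpha|\le r$, let $\psi_{Q,\alpha}(x)$ be $\chi(y)y^\alpha$ on $Q$ and zero elsewhere. Form the vectors

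$$\psi(x)=(\psi_{Q,\alpha}(x))_{Q,\alpha},\qquad v_i=(\lambda_i(\psi_{Q,\alpha}))_{Q,\alpha}$$

in $\mathbb R^{kD}$.

For every choice of signs, $\|\sum\pm\psi_{Q,\alpha}\|_\beta\le C\eta^{-r-1}L^{-\beta}$. Squaring (6) and averaging over the signs gives

$$\int_I\Big\|\psi(x)-\sum_i\varphi_i(x)v_i\Big\|^2dx\le C\eta^{-2r-2}2^{-2\beta s}.$$

By Markov's inequality there is a set $G$, with $|I\setminus G|\le(2d+1)\eta$, on which $\chi(y)=1$ and

$$\mathrm{dist}\big(\psi(x),\mathrm{span}\{v_i:i\in S(x)\}\big)\le\delta:=C\eta^{-r-2}2^{-\beta s}.$$

The constant in $\delta$ does not depend on $C_1$. For $x\in G\cap Q$, the vector $\psi(x)$ equals $\pi(x)$ in the block of coordinates belonging to $Q$, and vanishes in all other blocks.

Let $E(q,T)=\{x\in G\cap q:T(x)=T\}$. Call this set *thick* if, for every subspace $W$ of dimension at most $|T|$,

$$|\{x\in E(q,T):\mathrm{dist}(\pi(x),W)>\Delta\}|>(m+1)\eta\mu_q(T).$$

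For a set that is not thick, let $W(q,T)$ be a subspace for which this inequality fails. By (8), such sets contribute at most $(m+1)2^m\eta$ to the exceptional measure. It remains to show that at most $\eta k$ of the $s$-cubes contain a thick set.

*Step 2: sampling the indices.* Suppose that $k'>\eta k$ cubes contain a thick set, and select one thick set in each. Let $Z_0,\ldots,Z_m$ be independent random sets of indices, each containing every index independently with probability

$$p=\frac{\eta k}{16(m+1)N}.$$

Then $\eta p\kappa=C_1/\{16(m+1)\}$.

Fix a selected set $E=E(q,T)$, and a subset $A\subset E$ of measure $\eta\mu_q(T)$. Let $Y$ be the measure of $\{x\in A:S(x)\setminus T\subset Z_t\}$, so that $\mathbb EY=p^{m-|T|}|A|$. Classify pairs $x,x'\in A$ by $U=(S(x)\cap S(x'))\setminus T$. Using (9), we get for $C_1$ large

$$\Pr(Y=0)\le\frac{\mathrm{Var}\,Y}{(\mathbb EY)^2}\le\frac1{|A|^2}\int_A\sum_{\emptyset\ne U\subset S(x)\setminus T}p^{-|U|}\mu_q(T\cup U)\,dx\le\frac{2^m}{\eta p\kappa}\le\frac1{4(m+1)}.$$

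We now try to choose points $x_0,\ldots,x_{|T|}$ of $E$ in turn, starting with $E_0=E$. At stage $t$, let $W_t$ be the span of $\pi(x_0),\ldots,\pi(x_{t-1})$. Split $E_t$ into two sets $A_t$ and $E_{t+1}$ so that $|A_t|=\eta\mu_q(T)$ and every value of $\mathrm{dist}(\pi(\cdot),W_t)$ on $A_t$ is at least every value on $E_{t+1}$. Since $t\le|T|\le m$, thickness shows that this is possible and that the distance exceeds $\Delta$ throughout $A_t$. Choose $x_t\in A_t$ with $S(x_t)\setminus T\subset Z_t$, if there is one.

The set $A_t$ depends only on $Z_0,\ldots,Z_{t-1}$. Hence all stages succeed with probability at least $3/4$.

When they do, apply Gram–Schmidt to $\pi(x_0),\ldots,\pi(x_{|T|})$. The resulting triangular matrix $\Gamma$ has $\Gamma_{tt}>\Delta$. For $t'>t$ we have $x_{t'}\in E_{t+1}$, so

$$|\Gamma_{tt'}|\le\mathrm{dist}(\pi(x_{t'}),W_t)\le\Gamma_{tt}.$$

Thus $\Gamma$ is a diagonal matrix with entries larger than $\Delta$, multiplied by a unit triangular matrix with entries bounded by 1. Its smallest singular value is at least $c\Delta$, where $c$ depends only on $m$.

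*Step 3: counting dimensions.* Put $Z=\bigcup_tZ_t$. By Markov's inequality, more than half of the selected cubes fail with probability at most $1/2$, and $|Z|>\eta k/4$ with probability at most $1/4$. So there is an outcome with $k''\ge k'/2$ successful cubes and $|Z|\le k''/2$.

Let $\Psi$ be the matrix whose columns are the vectors $\psi(x_t)$ from the successful cubes. It has $M=\sum(|T|+1)\le(m+1)k''$ columns. Different cubes use orthogonal blocks, so $\|\Psi a\|\ge c\Delta\|a\|$ for all $a\in\mathbb R^M$.

Let $H$ be the span of the $v_i$ with $i$ in $Z$ or in the set $T$ of a successful cube. Then

$$\dim H\le|Z|+M-k''\le M-k''/2.$$

Every column of $\Psi$ is within $\delta$ of $H$. On the other hand, the vectors $a$ with $\Psi a\perp H$ form a space of dimension at least $k''/2$. If $\Pi$ is the projector onto $H^\perp$, the Frobenius norm therefore satisfies

$$c^2\Delta^2k''/2\le\|\Pi\Psi\|_F^2\le(m+1)k''\delta^2.$$

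This is false for $C_1$ large, which proves the lemma. □

*Lower bound: combining the scales.* Let $t_0=0$, and let $t_1,\ldots,t_m$ be real numbers to be specified below. For integers $s\ge0$ put

$$\eta_s=c_0\big(1+\min_i|s-t_i|\big)^{-2}.$$

Choose $c_0$, independently of the $t_i$, so that $C_2\sum_s\eta_s\le1/2$. Let $\kappa_s$ and $\Delta_s$ be given by the formulas of Lemma 2 with $\eta=\eta_s$.

For $x\in q$, start with $T_{-1}(x)=\emptyset$. For $s=0,\ldots,J$, let $T_s(x)$ maximize $\kappa_s^{|T|}\mu_q(T)$ subject to $T_{s-1}(x)\subset T\subset S(x)$, breaking ties in a fixed order. Maximality gives (9) at every scale. It also gives

$$\mu_q(T_s)\ge\kappa_s^{-(|T_s|-|T_{s-1}|)}\mu_q(T_{s-1}).$$

The conclusion of Lemma 2 therefore holds at all scales simultaneously on a set of measure at least $1/2$.

For $0\le i\le m$, let $s_i(x)$ be the first $s$ with $|T_s(x)|>i$, or $J+1$ if there is none. In particular, $s_m=J+1$. Since $\sum_s\eta_s\le1$, the set just found has a subset $A$ on which the sequence $(s_i)$ is constant and for which

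$$|A|\ge\tfrac12\prod_{i<m}\eta_{s_i}.$$

Fix this sequence, and put

$$e_i=s_i-t_i,\qquad\omega=\log_2\big(2+\max_{0\le i\le m}|e_i|\big).$$

Then

$$|A|\ge2^{-C\omega},\qquad\kappa_{s_i}\le2^{u+ds_i+C\omega},\qquad\Delta_{s_i-1}\le2^{-\beta s_i+C\omega}\quad(s_i\ge1).$$

If $s_0\ge1$, the subspace at scale $s_0-1$ is $\{0\}$. One coordinate of $\pi_s(x)$ always equals 1, so $\Delta_{s_0-1}\ge1$. Hence in all cases $0\le s_0\le C\omega$.

Fix $1\le j\le m$. Divide $A$ into *pieces* according to the cube $q$ and the history $(T_s(x))_{s<s_j}$. The last set $T$ of a history satisfies

$$\mu_q(T)\ge|q|\prod_{i<j}\kappa_{s_i}^{-1}.$$

Given $T$ and the fixed sequence $(s_i)$, there are at most $m!$ histories. By (8), each $q$ therefore contains at most $C\prod_{i<j}\kappa_{s_i}$ pieces. If every piece has measure at most $\xi_j|q|$, then $|A|\le C\xi_j\prod_{i<j}\kappa_{s_i}$. Taking logarithms,

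$$-\log_2\xi_j\le ju+d\sum_{i=1}^{j-1}s_i+C\omega.\tag{10}$$

*Lower bound: the size of a piece.* Now let $m\le d$, and suppose that $m=1$ or $b<d$. This covers all cases with $1<\beta\le2$.

Fix a piece and an index $1\le i\le j$. We claim that the rescaled differences $2^J(x-x')$ of points of the piece lie within

$$\sigma_i=2^{-bs_i+C\omega}$$

of a subspace $F_i\subset\mathbb R^d$ of dimension at most $i-1$.

If $s_i=0$, or if $\Delta:=\Delta_{s_i-1}>1/2$, take $F_i=\{0\}$. Otherwise use Lemma 2 at scale $s_i-1$, where $|T|\le i$, and keep only the coordinates with $|\alpha|\le1$. On the piece, the vectors $(1,y)$ are within $\Delta$ of a single subspace $W\subset\mathbb R^{d+1}$ of dimension at most $i$. In particular, $W$ contains a vector of norm at most $C$ whose first coordinate is at least $1/2$.

Each difference $(0,y-y')$ is within $2\Delta$ of a vector of $W$. Subtracting a multiple of the vector just found shows that it is within $C\Delta$ of $W\cap(\{0\}\times\mathbb R^d)$. This subspace has dimension at most $i-1$. Since $2^J(x-x')=2^{s_i-1}(y-y')$, the claim follows.

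Choose $d+1-j$ orthonormal vectors perpendicular to $F_j$. Then, for $i=j-1,\ldots,1$, add a unit vector perpendicular to $F_i$ and to the $d-i$ vectors already chosen. Bounding the width of the piece along this orthonormal basis shows that we may take

$$\xi_j=C\sigma_1\cdots\sigma_{j-1}\sigma_j^{d+1-j}.$$

Inequality (10) becomes

$$b(d+1-j)s_j\le ju+(d-b)\sum_{i=1}^{j-1}s_i+C\omega,\qquad1\le j\le m.\tag{11}$$

*Lower bound: conclusion.* We specify $t_1,\ldots,t_m$ as the solution of (11) with equality and without the term $C\omega$. These numbers depend only on $u$, $\beta$ and $d$. Subtracting consecutive equations gives

$$b(d-j)(t_{j+1}-t_j)=u+dt_j,\qquad0\le j<m.$$

By (2), $u+dt_j=u/\theta_j$.

Subtracting the equations for the $t_j$ from (11), we obtain

$$e_j\le A_j\sum_{i=1}^{j-1}e_i+C\omega,\qquad1\le j\le m,\tag{12}$$

with constants $A_j$ that are positive for $j\ge2$. By induction, $e_j\le C\omega$ for all $j$.

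Suppose that $e_m\ge0$. The last inequality in (12), together with these upper bounds, gives $e_i\ge-C\omega$ for $1\le i<m$. Also $e_0\ge0$. Therefore

$$\max_i|e_i|\le C\log_2\big(2+\max_i|e_i|\big),$$

which forces $\max_i|e_i|\le C$. So $e_m\le C$ in every case; that is, $J\le t_m+C$. Hence

$$\log_2N=u+dJ\le u/\theta_m+C.$$

Substituting $u=\log_2N-dJ$ gives (7). □

**Theorem 2:** Part (iii) was proved in the lower bound above.

*(i)* Let $m<D$. We return to (10) and bound the size of a piece in another way. Put $\gamma=(\beta-r)/r$.

Suppose that $s_j\ge1$. At scale $s_j-1$, the subspace given by Lemma 2 has dimension at most $j<D$. A unit vector perpendicular to it is the coefficient vector of a polynomial $p(y)$, of degree at most $r$, with $|p|\le\Delta_{s_j-1}$ on the piece.

In the coordinates $y$, the cube $q$ has side $2^{1-s_j}$. Equivalence of norms on polynomials, after rescaling $q$, gives $\sup_q|p|\ge c2^{-rs_j}$. By Lemma 1 we may take $\xi_j=2^{-\gamma s_j+C\omega}$. This choice is trivially valid when $s_j=0$. Thus

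$$\gamma s_j\le ju+d\sum_{i=1}^{j-1}s_i+C\omega.$$

This time define the $t_j$ by the corresponding equalities without $C\omega$. Then $u+dt_j=u(1+d/\gamma)^j$, so $u+dt_m=u/\vartheta$. Inequality (12) holds with $A_j=d/\gamma$. The same conclusion now gives (7) with $\vartheta$ in place of $\theta_m$.

*(ii)* Put $a=\lceil2\beta\rceil$. We first approximate a polynomial $p$ of degree at most $r$ on $[0,1]^d$.

For an integer $M\ge2$, let $y_0,\ldots,y_{a-1}\in\{0,\ldots,M-1\}^d$ be the first $a$ digit vectors of $y$ in base $M$. Consider the curve

$$Y(z)=M^{-1}\sum_{i=0}^{a-1}y_iz^i.$$

Then $\|y-Y(1/M)\|_\infty\le M^{-a}$, and $p(Y(z))$ is a polynomial in $z$ of degree at most $r(a-1)=m_0-1$. Lagrange interpolation gives

$$p(y)=\sum_{z=0}^{m_0-1}c_z\,p(Y(z))+O\big(M^{-a}\sup\nolimits_{[0,1]^d}|p|\big),\tag{13}$$

where the $c_z$ do not depend on $y$.

For each of these integers $z$, the vector $MY(z)$ has integer coordinates between $0$ and $CM$. Each term of the sum is therefore constant on the cells of a partition with at most $CM^d$ cells. These partitions do not depend on $p$.

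Now put $M_t=M^{2^t}$ and $L_t=M_t/M_\nu$ for $0\le t\le\nu$. The grids of mesh $L_t$ are nested. Let $\|f\|_\beta\le1$. For $t<\nu$, let $f_t$ be the piecewise Taylor polynomial of $f$, of degree $r$, on the grid of mesh $L_t$. Put $f_\nu=0$. Then $|f-f_t|\le CL_t^\beta$ for every $t$.

On each cube of mesh $L_t$, apply (13) with base $M_t$ to the polynomial $f_t-f_{t+1}$. This uses $m_0$ partitions of $I$, each with at most $CL_t^{-d}M_t^d=CM_\nu^d$ cells. The error is at most

$$CL_{t+1}^\beta M_t^{-2\beta}=CM_\nu^{-\beta}.$$

Summing over $t<\nu$ uses $\nu m_0\le m$ partitions and $CM_\nu^d$ kernels. The total error is at most

$$C(L_0^\beta+M_\nu^{-\beta})\le CM_\nu^{-\beta(1-2^{-\nu})}.$$ □

**Theorem 3:** *(i)* The case $m=1$ is contained in Theorem 2(iii).

Let $m=2$, and define $S(x)$ and $\lambda_i$ as before. Restrict each $\lambda_i$ to quadratic polynomials, replacing it by an arbitrary nonzero functional if the restriction vanishes. For each pair of indices, fix a polynomial of degree at most two, with unit coefficient vector, that is annihilated by both functionals. Let $p_x$ be the polynomial attached to $S(x)$.

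Suppose that the approximation error on the unit Hölder ball is at most $c\epsilon$, with $\epsilon$ small. Apply Markov's inequality to the errors for $1,t,t^2$. Since $(Pp_x)(x)=0$, we get $|p_x(x)|\le\epsilon$ on a set of measure at least $1/2$. Split this set into $O(\log(1/\epsilon))$ sets $A_\tau$, with $\tau$ dyadic, according to

$$\tau\le\max\{|p_x'(x)|,\sqrt\epsilon\}<2\tau.$$

When $\tau$ is smaller than a suitable constant, the coefficient of $t^2$ in $p_x$ has modulus at least $c$.

A fixed pair of indices accounts for at most $C\epsilon/\tau$ of the measure of $A_\tau$. On the part where $|p_x'(x)|\ge\tau$, this follows by considering the intervals of monotonicity of the polynomial. The other part occurs only if $\tau\asymp\sqrt\epsilon$, and then the bound on the leading coefficient gives measure at most $C\sqrt\epsilon$.

Next, put $g_i(x)=\lambda_i((\cdot-x)^2)$. This is a nonzero polynomial of degree at most two. Let $\tau$ be small, $x\in A_\tau$ and $i\in S(x)$. Expanding $p_x$ about $x$ in the equation $\lambda_i(p_x)=0$ gives

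$$|g_i(x)|\le C\big(\tau|g_i'(x)|+\tau^2|g_i''(x)|\big).$$

Factoring $g_i$ shows that $x$ lies within $C\tau$ of one of its complex roots.

Cover $[0,1]$ by consecutive intervals of length $\tau$. Each index is then used by points of $A_\tau$ in at most $C$ intervals. This is also true, trivially, when $\tau$ is not small. If $n_l$ indices are used in the $l$-th interval, then $\sum_ln_l\le CN$ and

$$|A_\tau|\le\sum_l\min\{\tau,Cn_l^2\epsilon/\tau\}\le C\sqrt\epsilon\sum_ln_l\le CN\sqrt\epsilon.$$

Summing over $\tau$ gives $1\le CN\sqrt\epsilon\log(1/\epsilon)$. Hence $\epsilon\ge c(N\log N)^{-2}$.

*(ii)* We may assume that $\beta=\bar\beta$.

A *digit set with base $B$* is a set of $B$ pairs $(a,w)\in\mathbb Z\times\mathbb R$ whose first coordinates represent all residues modulo $B$. Write $n_j$ for the number of distinct values of $a+jw$ on it. Given digit sets with bases $B$ and $B'$, the sums $(a,w)+B(a',w')$ form a digit set with base $BB'$. On it, $a+jw$ takes at most $n_jn_j'$ values.

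The digit set

$$(6,-2),\ (1,1),\ (2,0),\ (3,-1),\ (-2,2),\ (-1,1)$$

has base 6 and $n_1=n_2=n_3=3$. For each $j=4,\ldots,m$, the digit set $\{(0,0),(1,-1/j)\}$ has base 2 and $n_j=1$. Combining all these gives a digit set with base $B=3\cdot2^{m-2}$ and $n_j\le B/2$ for $j=1,\ldots,m$.

Fix $k\ge1$, and consider the pairs

$$(a,w)=(a_0,0)+\sum_{l=1}^kB^{-l}(a_l,w_l),$$

where the $(a_l,w_l)$ are digits and $a_0$ is an integer with $|a_0|\le C$. Every multiple of $B^{-k}$ in $[0,1]$ occurs as a value of $a$, and $|w|\le C$. However, each of $a+w,\ldots,a+mw$ takes at most $C(B/2)^k$ values. To each $y\in[0,1]$ assign measurably one such pair with $|y-a|\le B^{-k}$.

The monic polynomial

$$Q(t)=(t-a)^{m-1}(t-a-mw)$$

satisfies $Q^{(i)}(z_i)=0$ at the points $z_i=a+(m-i)w$, for $0\le i<m$. A polynomial of degree less than $m$ is determined by its $i$-th derivative at $z_i$ for $0\le i<m$, because these conditions form a triangular system.

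Let $p$ have degree at most $m$, with coefficient $p_m$ of $t^m$. Applying the last remark to $p-p_mQ$ gives

$$p(y)=\sum_{i=0}^{m-1}\ell_i(y)\,p^{(i)}(z_i)+p_mQ(y),\qquad|Q(y)|\le CB^{-k(m-1)}.$$

Here the $\ell_i$ are bounded functions that do not depend on $p$. The kernels $\ell_i(y)\mathbf 1\{z_i(y)=z\}$ have overlap at most $m$, and there are at most $C(B/2)^k$ of them.

Use these kernels on each interval of a grid of mesh $L$, taking for $p$ the Taylor polynomial of $f$ of degree $m$ in local coordinates. Then $|p_m|\le CL^m$. We obtain $N\le C(B/2)^k/L$ kernels and a uniform error of at most

$$C\big(L^\beta+L^mB^{-k(m-1)}\big).$$

The choice $1/L=\lceil B^{k(m-1)/(\beta-m)}\rceil$ gives the stated value of $\rho$. Finally, $\rho>m$ is equivalent to $B^{m-1}>(B/2)^m$. This holds because $B<2^m$. □

**Corollary 1:** Apply Proposition 1 to Theorems 1, 2 and 3, using

$$\inf_{N\ge1}\{N^{-2\rho/d}+N/n\}\asymp n^{-2\rho/(2\rho+d)}.$$

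For $m=2$ in (iv), Theorem 3(i) gives $E_2(N)\ge c_\rho N^{-\rho}$ for every $\rho>2$, which excludes an improvement by a power of $n$. □

## References

Alweiss, R., S. Lovett, K. Wu, and J. Zhang (2021). Improved bounds for the sunflower lemma. *Ann. of Math.*, **194**, 795–815.

Blu, T., P. Thévenaz, and M. Unser (2001). MOMS: Maximal-order interpolation of minimal support. *IEEE Trans. Image Process.*, **10**, 1069–1080.

Brudnyi, Yu. A. and M. I. Ganzburg (1973). On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.*, **7**, 345–356.

Das Sarma, D. and D. W. Matula (1995). Faithful bipartite ROM reciprocal tables. *Proc. 12th IEEE Symp. Computer Arithmetic*, 17–28.

de Dinechin, F. and A. Tisserand (2005). Multipartite table methods. *IEEE Trans. Comput.*, **54**, 319–330.

Delicado, P. and M. del Río (1999). A generalization of histogram type estimators. Working paper, Universitat Pompeu Fabra.

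Giné, E. and R. Nickl (2010). Adaptive estimation of a distribution function and its density in sup-norm loss by wavelet and spline projections. *Bernoulli*, **16**, 1137–1163.

Hasminskii, R. and I. Ibragimov (1990). On density estimation in the view of Kolmogorov's ideas in approximation theory. *Ann. Statist.*, **18**, 999–1010.

Katz, J. and L. Trevisan (2000). On the efficiency of local decoding procedures for error-correcting codes. *Proc. 32nd ACM Symp. Theory of Computing*, 80–86.

Katz, N. H. and T. Tao (1999). Bounds on arithmetic projections, and applications to the Kakeya conjecture. *Math. Res. Lett.*, **6**, 625–630.

Kedlaya, K. S. and C. Umans (2011). Fast polynomial factorization and modular composition. *SIAM J. Comput.*, **40**, 1767–1802.

Panigrahy, R., K. Talwar, and U. Wieder (2010). Lower bounds on near neighbor search via metric expansion. *Proc. 51st IEEE Symp. Foundations of Computer Science*, 805–814.

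Scott, D. W. (1992). *Multivariate Density Estimation*. New York: Wiley.

Strang, G. and G. Fix (1973). A Fourier analysis of the finite element variational method. In *Constructive Aspects of Functional Analysis*, 793–840. Rome: Cremonese.

Toom, A. L. (1963). The complexity of a scheme of functional elements realizing the multiplication of integers. *Soviet Math. Dokl.*, **3**, 714–716.
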